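# An Exponential Advantage of Unreliable over Deterministic Dynamic Synapses in a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Many synapses ignore most of the spikes that reach them. Since depression is caused by the vesicles that are actually released, these failures change what a synapse remembers as well as what it transmits. We ask whether a neuron gains computational power from them.

We answer this question in the synapse model of Maass and Zador, for one threshold neuron without long delays that must respond correctly, with high probability, at each spike of an arbitrary input train. The neuron computes the exclusive-or of the inputs that arrived $4T$ and $5T$ steps earlier with polynomially many stochastic synapses. With deterministic synapses it needs $\exp(\Omega(\sqrt T))$ of them, whatever their parameters and weights. For synapses with a sharp depression threshold we locate the transition: polynomially many suffice at resting release probability $T^{-1-\gamma}$, whereas $\exp(T^{\Omega(1)})$ are needed at $T^{-1+\gamma}$ and above, for every fixed $\gamma\in(0,1)$. The positive result extends to all Volterra filters of fixed order with polynomially bounded coefficients.

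## 1 Introduction

Synaptic failure is usually counted as a cost. At hippocampal synapses it can be far more common than release [Allen and Stevens, 1994], and several compensating benefits have been proposed. Failures can save energy [Levy and Baxter, 2002], raise the information carried per vesicle [Goldman, 2004], and support learning [Seung, 2003, Neftci et al., 2016]. None of these results exhibits a function that is cheap with unreliable synapses and expensive with reliable ones.

The model of [Maass and Zador, 1997] allows one to pose this question precisely (see also [Maass and Zador, 1999]). It describes an individual release site whose depression is driven by its own random releases. However, the constructions in the 1997 paper work in the limit where release becomes deterministic, so they make no use of the randomness. The later universality theorem of [Maass and Sontag, 2000] concerns averaged, deterministic synapses. It approximates every time-invariant filter with fading memory, using a hidden layer of neurons, and gives no bound on the size of the network. Simulations show that small networks of that kind can learn quadratic filters [Natschläger et al., 2001].

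We show that the randomness at individual release sites is itself a computational resource. To our knowledge this is the first superpolynomial separation between stochastic and deterministic dynamic synapses. Two earlier results are related to parts of the argument. Ensembles of stochastic units with a dead time obey a delay equation [Deger et al., 2010], which is the first-order form of the mechanism in Section 3. Linear combinations of leaky integrators need exponentially many units or exponentially large coefficients to implement a delay [Ran-Milo et al., 2024]. Our lower bound must in addition handle thresholds, feedback through depression, and weights of unlimited size.

We now recall the model. The input is a spike train $x_1,x_2,\ldots\in\{0,1\}$, with $x_t=0$ for $t\le0$. We write $z_t=1$ if the synapse releases at time $t$, which requires $x_t=1$. The facilitation variable $C$ and the depression variable $V$ start at $0$ and obey

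$$C_t=c\,C_{t-1}+x_t,\qquad V_{t+1}=v\,V_t+z_t,\qquad c,v\in(0,1).$$

A spike at time $t$ causes a release with probability

$$\sigma\big(\alpha(C_t-\Theta_C)\big)\cdot\sigma\big(\beta(\Theta_V-V_t)\big),\qquad \sigma(y)=\frac1{1+e^{-y}}.$$

All parameters are nonnegative. If a gain $\alpha$ or $\beta$ is infinite, its factor is the indicator of $C_t\ge\Theta_C$ or of $V_t\le\Theta_V$. In the extended model of Maass and Zador there are several variables of each kind, each with its own parameters. The first factor is then a maximum over the facilitation variables, and the second is a product over the depression variables. We denote the first factor by $\Phi_t$. A synapse has *order* $r$ if it has at most $r$ variables of each kind.

A synapse is *sharp* if all its gains $\beta$ are infinite, and *deterministic* if all its gains are infinite. Its *resting release probability* is the probability that the first spike of a train causes a release. It is *$p$-reliable* if it is deterministic, or if it is sharp and has resting release probability at least $p$.

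We consider a neuron that receives $x$ through $N$ synapses with independent randomness. Its potential is

$$u_t=w_0+\sum_{i=1}^N w_i z_{i,t},$$

with arbitrary real weights of either sign. It outputs $1$ if $u_t\ge1/2$, and $0$ otherwise.

## 2 A Threshold for the Release Probability

Let $g$ be a Boolean function of $k$ variables and let $b,T$ be positive integers. The *delayed $g$-task* is to output

$$g\big(x_{t-(b+1)T},\,x_{t-(b+2)T},\,\ldots,\,x_{t-(b+k)T}\big)$$

whenever $x_t=1$. A neuron solves it *with error $\delta$* if, for every spike train and every such $t$, its output is wrong with probability at most $\delta$.

**Theorem 2.1** *Fix $k,r\ge1$, $b\ge r(k+1)$, and a Boolean function $g$ of $k$ variables that is not a linear threshold function. Let $N(T,p)$ be the least number of $p$-reliable synapses of order $r$ with which a neuron solves the delayed $g$-task with error $2^{-k-1}$. The following hold as $T\to\infty$ through even values.*

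*(a) If $p=T^{-1-\gamma}$ for a fixed $\gamma\in(0,1]$, then $N(T,p)=O\big(T^{(1+\gamma)(2k+2)}\big)$. Synapses of order 1 suffice.*

*(b) There is a constant $\kappa>0$ such that, for all sufficiently large $T$ and all $p\in(0,1]$,*

$$N(T,p)\ \ge\ T^{-2}\exp\big(\kappa\min\{pT,\sqrt T\}\big).$$

*In particular, deterministic synapses are needed in number $\exp(\Omega(\sqrt T))$.*

The exclusive-or of the abstract is the case $k=2$, $r=1$, $b=3$.

The two regimes differ in how a synapse spends its vesicles. A synapse that rarely releases keeps a reserve under any input. Its releases are a sparse random sample of the recent spikes, and $V$ encodes their times jointly. A reliable synapse releases at the first opportunity. If it recovers quickly, it forgets its releases during a pause in the input. If it recovers slowly, earlier activity has drained it, and it has only one release left with which to record the relevant bits.

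Part (a) is proved in Section 3, and part (b) in Sections 4 and 5.

## 3 Nonlinear Filtering with Unreliable Synapses

Seen from time $t$, the time $t-s$ has *lag* $s$. For a set $S$ of lags put $x_{t,S}=\prod_{s\in S}x_{t-s}$. A *Volterra filter* of order $k$ and memory $M$ has the form

$$f_t=\sum_{S\subseteq\{1,\ldots,M\},\ |S|\le k}a_S\,x_{t,S}.$$

**Theorem 3.1** *For every $k\ge1$ and $\gamma\in(0,1]$ there are constants $p_0,A_0>0$ with the following property. Let $f$ be a Volterra filter of order $k$ and memory $M$ with $J$ nonconstant terms and $\sum|a_S|\le B$, where $B\ge1$. Let $\varepsilon,\delta\in(0,1)$ and*

$$0<p\le\min\Big\{p_0,\ \Big(\frac{\varepsilon}{BM}\Big)^{1+\gamma}\Big\}.$$

*Then a neuron with $2J\lceil4B^2\varepsilon^{-2}p^{-2k-2}\ln(2/\delta)\rceil$ synapses of order 1 satisfies*

$$\Pr\big(|u_t-f_t|>\varepsilon\big)\le\delta$$

*for every spike train and every $t$ with $x_t=1$. The synapses have $\alpha=1$, $c=p$, $\sigma(1-\Theta_C)=p$, and depression time constants at most $4kM$. Any $\beta\in[p^{-A_0},\infty]$ can be used.*

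Since $J\le M^k$, the largest admissible $p$ gives $(BM/\varepsilon)^{O(k)}\ln(2/\delta)$ synapses, up to a constant factor depending on $k$ and $\gamma$. No hidden neurons or delay lines are used. The proof isolates each term of $f$ with a pair of synapses.

**Lemma 3.2** *Fix $k\ge1$ and $\gamma\in(0,1]$. Let $p\le M^{-1-\gamma}$ be sufficiently small, and let $S\subseteq\{1,\ldots,M\}$ have $k$ elements. There are two synapses of the kind described in Theorem 3.1, differing only in $\Theta_V$, whose outputs $z^+,z^-$ satisfy*

$$\Pr(z_t^+=1)-\Pr(z_t^-=1)=p^{k+1}\big(x_{t,S}+O(pM\ln(1/p))\big)$$

*whenever $x_t=1$. All constants depend only on $k$ and $\gamma$.*

**Proof.** Put

$$\gamma'=\frac{\gamma}{2+2\gamma},\qquad m=\lceil k/\gamma'\rceil,\qquad \mu=m+k,\qquad h=p^{m+2},\qquad \eta=(h/8)^{\mu},$$

$$L=\lceil4kM\ln(16kM/\eta)\rceil,\qquad H=(m+1)L.$$

We will take $v=e^{-\lambda}$ with $\lambda\in I=[1/(4kM),\,1/(2kM)]$, so that $1-v\ge1/(8kM)$. We have $H=O(M\ln(1/p))$ and $pM\le p^{2\gamma'}$. Hence for small $p$

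$$\frac{v^L}{1-v}\le\frac\eta2,\qquad 2pH\le p^{\gamma'},\qquad(2pH)^m\le p^k.\tag{1}$$

Releases at a set $A$ of lags contribute $w(A)=\sum_{s\in A}v^{s-1}$ to $V$.

*Step 1: choice of the decay factor.* We claim that some $\lambda\in I$ satisfies

$$|w(A)-w(S)|\ge2\eta\quad\text{for all }A\subseteq\{1,\ldots,H\}\text{ with }|A|\le m\text{ and }A\cap[1,M]\ne S.\tag{2}$$

The argument is an elementary form of the power sum method [Turán, 1984]. Fix such an $A$ and write

$$P(\lambda)=w(A)-w(S)=\sum_{j=0}^{n-1}\pm e^{-n_j\lambda},$$

where $1\le n\le\mu$ and $0\le n_0<n_1<\cdots$ are integers. Since $A$ and $S$ differ within $[1,M]$, we have $n_0<M$.

For $j\ge1$, the operator $F(\lambda)\mapsto F(\lambda+h)-e^{-n_jh}F(\lambda)$ annihilates term $j$. It multiplies term $0$ by $e^{-n_0h}-e^{-n_jh}$, which is at least $h/4$ because $Mh\le1/2$. Apply all $n-1$ of these operators to $P$. Since $e^{-n_0\lambda}\ge1/2$ on $I$, we obtain

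$$2^{n-1}\max_{0\le i<n}|P(\lambda+ih)|\ge\tfrac12(h/4)^{n-1}.$$

So the maximum is at least $2\eta$, and every component of $\{\lambda\in I:|P(\lambda)|<2\eta\}$ has length at most $\mu h$.

The functions $P\pm2\eta$ are nonzero combinations of at most $\mu+1$ real exponentials. By Rolle's theorem each has at most $\mu$ zeros, so there are at most $2\mu+1$ components. There are at most $(H+1)^m\le p^{-m}$ sets $A$. Thus (2) fails on a set of measure at most $3\mu^2p^2$. For small $p$ this is less than $p/(4k)\le|I|$, which proves the claim.

Fix such a $\lambda$. Give the two synapses the thresholds $\Theta_V^\pm=w(S)\pm\eta$ and any gain $\beta\ge1/(p\eta)$. The latter bound is polynomial in $1/p$.

*Step 2: coupling.* At a spike we have $1\le C_t\le1/(1-p)$. Hence $\Phi_t=p(1+O(p))\le2p$, and $\Phi_t$ depends only on the input. Declare each spike *primed* independently with its probability $\Phi_t$, and let the $\zeta_t$ be independent logistic random variables. A synapse *accepts* at time $t$ if $V_t\le\Theta_V+\zeta_t/\beta$. Letting it release exactly at the primed spikes that it accepts gives the correct law. We use the same priming and the same $\zeta_t$ for both synapses.

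Fix a spike time $t$, and let $R\subseteq\{1,\ldots,H\}$ be the set of lags in this range that carry primed spikes. We exclude four events:

1. $|R|>m$.
2. $R$ properly contains $S$.
3. $R\supseteq\{s\}\cup(S+s)$ for some $s\ge1$.
4. $|\zeta_{t-s}|\ge\beta\eta/2$ for some $0\le s\le H$.

Their probabilities are at most $(2pH)^{m+1}$, $H(2p)^{k+1}$, $H(2p)^{k+1}$ and $2(H+1)e^{-1/(2p)}$. By (1) the sum is $O(p^{k+1}H)$.

*Step 3: outside these events, the synapses disagree about acceptance at time $t$ exactly when $R=S$.* One of the $m+1$ stretches of lags $(iL,(i+1)L]$, $0\le i\le m$, contains no primed spike. By (1), all releases before this stretch together contribute at most $\eta/2$ to $V$ at any time after it.

Consider a time after the stretch and no later than $t$. Suppose that the two synapses have made the same releases since the stretch, and let $A$ be the set of their lags as seen from this time. Both depression variables lie in $[w(A),w(A)+\eta/2]$. If $A\cap[1,M]\ne S$, then by (2) either both are at most $w(S)-3\eta/2$ or both are at least $w(S)+2\eta$. So both synapses accept or both reject.

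At a primed spike before $t$, the case $A\cap[1,M]=S$ would imply event 3. By induction, the synapses make the same releases between the stretch and time $t$. If $R\ne S$, the case $A\cap[1,M]=S$ at time $t$ would imply event 2. So they agree at time $t$ as well.

Now let $R=S$. Since $M\le L$, all $k$ primed spikes come after the empty stretch. We have $w(S)\ge ke^{-1/(2k)}\ge k-1/2$, whereas $V\le k-1+\eta/2$ at each of these spikes. So both synapses release at all of them. At time $t$ both depression variables lie in $[w(S),w(S)+\eta/2]$. The synapse with threshold $\Theta_V^+$ accepts and the other rejects.

Whether the spike at $t$ is primed is independent of all this. The difference of the release probabilities is therefore $\Phi_t\cdot\big(\Pr(R=S)+O(p^{k+1}H)\big)$. Finally,

$$\Pr(R=S)=\Pr(R\supseteq S)-\Pr(R\supsetneq S)=p^kx_{t,S}+O(p^{k+1}H).\qquad■$$

**Proof of Theorem 3.1.** Let $n=\lceil4B^2\varepsilon^{-2}p^{-2k-2}\ln(2/\delta)\rceil$. For each nonconstant term take $n$ independent copies of each of the two synapses given by Lemma 3.2, applied with $|S|$ in place of $k$. Give them the weights $\pm a_S/(np^{|S|+1})$, and put $w_0=a_\emptyset$. If $p_0$ is small enough, then

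$$|\mathbb E u_t-f_t|=O\big(BpM\ln(1/p)\big)\le\varepsilon\cdot O\big(p^{\gamma/(1+\gamma)}\ln(1/p)\big)\le\varepsilon/2.$$

The squares of the synaptic weights sum to at most $2B^2/(np^{2k+2})$. Hoeffding's inequality gives

$$\Pr\big(|u_t-\mathbb Eu_t|>\varepsilon/2\big)\le2\exp\Big(-\frac{\varepsilon^2np^{2k+2}}{4B^2}\Big)\le\delta.\qquad■$$

**Proof of Theorem 2.1(a).** The multilinear polynomial for $g$ has at most $2^k$ terms, and the absolute values of its coefficients sum to at most $3^k$. Apply Theorem 3.1 with $M=(b+k)T$, $B=3^k$, $\varepsilon=1/3$, $\delta=2^{-k-1}$, $\beta=\infty$, and $\gamma/2$ in place of $\gamma$. ■

**Remark 3.3** Apart from the bound $B$, the internal parameters do not depend on the coefficients $a_S$. One fixed pool of synapses therefore serves all filters with given $k$, $M$ and $B$, and only the weights have to be adapted. Order 2 already suffices to test whether two consecutive words in the spike train are equal, or whether they have a spike in a common position. The latter is a serial version of the function $F_n$ of [Maass and Zador, 1997].

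## 4 Spike Trains that Facilitation Cannot Distinguish

We now construct the inputs for the lower bound. From here on $T$ is large and even, $s_i=(b+i)T$, and constants depend only on $k,r,b$. We use the following theorem of [Borwein et al., 1999]:

*There is an absolute constant $\kappa_0\in(0,1]$ such that for every $W\ge2$ some nonzero polynomial $Q(y)=\sum_{n=0}^WQ_ny^n$ with $Q_n\in\{-1,0,1\}$ satisfies $|Q(y)|\le e^{-\kappa_0\sqrt W}$ on $[0,1]$.*

Related polynomials yield hard pairs of strings in trace reconstruction [De et al., 2017, Nazarov and Peres, 2017]. Here a small difference is not enough, because a deterministic synapse has unlimited precision. We will hide the difference under a random mask that works for all time constants simultaneously.

Put

$$W=\lfloor T/(40k)\rfloor,\qquad\eta=e^{-\kappa_0\sqrt W},\qquad K=\lfloor\kappa_0\sqrt W/2\rfloor,\qquad G=s_1-T/2.$$

For large $T$ we have $\eta<4^{-K}$, $8W^2\eta<1$ and $2^K>s_k+T$. Replacing $Q$ by $-Q$ if necessary, choose $n_0$ with $Q_{n_0}=1$. The integer $Q(1)$ must be $0$, so Markov's inequality for the derivative of a polynomial gives

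$$|Q(y)|\le2W^2\eta\,(1-y)\qquad\text{for }y\in[0,1].\tag{3}$$

For $\xi\in\{0,1\}^k$ we define a spike train $x^\xi$ of length $t^*$, where $t^*$ exceeds all the lags below. Lags are now measured from $t^*$. Put $a_i=s_i-4W-1$. Every position carries a spike, with three exceptions.

* **Gap.** The lags $1,\ldots,G$ are empty. We call the spike at lag $0$ the *probe*.
* **Blocks.** For $1\le i\le k$ and $0\le n\le W$, the lag $s_i+2(n-n_0)$ is empty if $\xi_i=1$ and $Q_n=-1$, or if $\xi_i=0$ and $Q_n=1$.
* **Mask.** Each lag in $\{a_i+2^{j+1}m:1\le i\le k,\ 0\le j\le K,\ 0\le m<K\}$ is empty independently with probability $1/2$. One further lag $2n$ is empty, where $n$ is chosen independently and uniformly from $\{2^K+1,\ldots,2^{K+1}\}$. All $2^k$ trains share the same mask.

The blocks lie on even lags. The mask lies on odd lags, apart from one lag beyond all blocks. So these rules do not conflict, and $x^\xi$ has the bit $\xi_i$ at lag $s_i$. The correct response to the probe is $g(\xi)$.

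Outside the gap, the number of positions that are empty in at least one of the trains is at most

$$k(W+1)+kK(K+1)+1<T/10.\tag{4}$$

The bit $\xi_i$ affects only lags in the *zone* $Z_i=[a_i,s_i+2W]$, which is contained in $(s_i-T/5,\,s_i+T/5)$.

**Lemma 4.1** *Let $c\in(0,1)$, let $e\ge0$ be a lag outside $Z_i$, and let $Y\subseteq\mathbb R$ be a half-line. Put $C=\sum_{s\ge e}c^{s-e}x^\xi_{t^*-s}$ and fix all bits of $\xi$ other than $\xi_i$. The probability over the mask that the truth of "$C\in Y$" depends on $\xi_i$ is at most $2^{-K}$.*

**Proof.** If $e>s_i+2W$, then $C$ does not involve block $i$. So let $e<a_i$, and put $y=c^2$. Switching $\xi_i$ from $0$ to $1$ adds $c^{s_i-2n_0-e}Q(y)$ to $C$. Let $\Delta$ be the absolute value of this number. The truth of "$C\in Y$" changes only if the value of $C$ for $\xi_i=0$ lies in a certain fixed interval of length $\Delta$. It suffices to find a part of the mask that, given the rest, produces $2^K$ equally likely values of $C$ at mutual distances greater than $\Delta$.

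Suppose first that $y^{2^K}\le1/2$. Let $j\ge0$ be least with $q:=y^{2^j}\le1/2$. The lags $a_i+2^{j+1}m$ contribute

$$c^{a_i-e}\sum_{m<K}\varepsilon_mq^m,$$

where the $\varepsilon_m$ are independent fair bits. Since $q\le1/2$, distinct choices differ by at least $c^{a_i-e}q^{K-1}$. Since $s_i-2n_0-a_i\ge2K$, we have $\Delta\le c^{a_i-e}y^K\eta$. If $j=0$, then $q^{K-1}=y^{K-1}>y^K\eta$. If $j>0$, then $q>1/4$ and $q^{K-1}>4^{-K}>\eta$. In both cases the distances exceed $\Delta$.

Suppose next that $y^{2^K}>1/2$. The empty position at lag $2n$ lowers $C$ by $c^{-e}y^n$. Distinct choices of $n$ differ by at least

$$c^{-e}y^{2^{K+1}}(1-y)\ge c^{-e}(1-y)/4.$$

By (3) we have $\Delta\le2W^2\eta\,c^{-e}(1-y)$, which is smaller. ■

**Remark 4.2** It is essential for Theorem 3.1 that depression is driven by releases. Suppose that it were driven by spikes, so that $V_{t+1}=vV_t+x_t$, and allow arbitrary gains. Realize $\Phi$ and each depression factor by its own uniform random number. Given these numbers, release at the probe is determined by at most $2r$ conditions of the form in Lemma 4.1, with $e\in\{0,1\}$. Hence $N$ synapses respond identically to the probe for $\xi_1=0$ and $\xi_1=1$, except with probability $2rN2^{-K}$. Any decoder of these responses needs $N=\exp(\Omega(\sqrt T))$ even to recall this one bit with error $1/4$.

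## 5 On the Limits of a Neuron with Reliable Synapses

We run a sharp synapse on all $2^k$ trains with the same independent uniform random numbers $\omega_t\in[0,1)$. A time $t$ is *primed* if $\omega_t<\Phi_t$. The synapse releases at a primed spike exactly when none of its depression variables exceeds its threshold. For a fixed mask and fixed $\omega$, the response to the probe is a Boolean function of $\xi$.

**Theorem 5.1** *Let $b\ge r(k+1)$. There is a constant $\kappa>0$ such that the following holds for every $p$-reliable synapse of order $r$, once $t^*$ is sufficiently large (depending on $T$ and on the synapse). Except with probability*

$$O(T)\cdot\exp\big(-\kappa\min\{pT,\sqrt T\}\big)$$

*over the mask and $\omega$, the response to the probe depends on at most one bit of $\xi$.*

**Proof.** Put $\ell=\lfloor T/4\rfloor$ and $\Lambda=(k+1)T$, and note that $G\ge r\Lambda$. The *cue region* consists of the $kT$ times with lags $G+1,\ldots,G+kT$. It contains all zones.

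*Step 1: facilitation carries no information out of a zone.* Given $\omega_t$, being primed is a disjunction of at most $r$ conditions, each of which is trivial or of the form in Lemma 4.1. Take a union bound over times, variables, indices $i$, and values of the other bits. Except with probability $O(T2^{-K})$ we obtain:

**(A)** For every $i$, whether the probe or a time of the cue region outside $Z_i$ is primed does not depend on $\xi_i$.

*Step 2: facilitation cannot protect the synapse from being drained.* We show that we may assume $\Phi_t\ge p$ at all spikes from some time $t_0$ up to the gap, where $t_0$ does not depend on $t^*$, $\xi$ or the mask. If the resting release probability is at least $p$, this holds with $t_0=1$, because $C_t\ge1$ at every spike.

Otherwise the synapse is deterministic. At the probe, a facilitation variable is at most

$$\hat C=\frac1{1-c}-\sum_{j=1}^Gc^j.$$

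If $\hat C<\Theta_C$ for every facilitation variable, the probe always fails and we are done. So take a variable with $\hat C\ge\Theta_C$. By (4), fewer than $G$ positions before the gap are empty. At a spike time $t$ before the gap we therefore have

$$C_t\ge\frac{1-c^t}{1-c}-\sum_{j=1}^{G-1}c^j.$$

This is at least $\hat C$ as soon as $c^t/(1-c)\le c^G$, and then $\Phi_t=1$.

Call a time $t$ before the gap *sure* if all trains have a spike at $t$ and $\omega_t<p$. From $t_0$ on, sure times are primed in every train. By (4), any $\ell$ consecutive times before the gap include at least $T/8$ common spikes. Given the mask, they contain no sure time with probability at most $e^{-pT/8}$.

*Step 3: fast and slow depression.* A depression variable with threshold $\Theta$ never exceeds $1+v\Theta$. Its *recovery time* is the least integer $d\ge0$ with $v^d(1+v\Theta)\le\Theta$, or $\infty$ if there is none. After $d$ steps without a release the variable is at most $\Theta$.

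One of the $r+1$ intervals $(j\Lambda,(j+1)\Lambda]$, $0\le j\le r$, contains no recovery time. Write it as $(D,D+\Lambda]$. Call a variable *fast* if $d\le D$ and *slow* if $d>D+\Lambda$.

Since $D\le G$, fast variables have recovered at the probe. If all variables are fast, then by (A) the response does not depend on $\xi$. So assume that there is a slow variable. Every slow variable satisfies

$$v^{D+\Lambda}(1+v\Theta)>\Theta.\tag{5}$$

*Step 4: opportunities to release come regularly.* Put $E=D+2\ell$ and $\vartheta=\ell/E$. Then $\vartheta\le1/2$, and $\vartheta$ is bounded below by a positive constant.

Let $t$ be a time in the cue region or the time immediately after it. Going backwards from $t-1$, cut the past into complete windows of length $D+\ell$. A window is *good* if its latest $\ell$ times contain a sure time, and *bad* otherwise. Given the mask, the windows are independent. The probability that for some $n\ge1$ at least $\vartheta n$ of the $n$ most recent windows are bad is at most

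$$\min\Big\{1,\ \sum_{n\ge1}2^ne^{-\vartheta npT/8}\Big\}\le4e^{-\vartheta pT/8}.$$

We exclude this event for all $kT+1$ choices of $t$.

Taking $n=1$ shows that the most recent window is good. Taking $n=\lfloor jE/(D+\ell)\rfloor$, and using $1-\vartheta=(D+\ell)/E$, shows that more than $(1-\vartheta)n>j-1$ of the $n$ most recent windows are good. Hence:

**(B)** Any $\ell$ consecutive times of the cue region contain a sure time. For $t$ in the cue region and $jE<t$, the $jE$ steps before $t$ contain at least $j$ good windows.

The rest of the proof is deterministic, given (A) and (B).

*Step 5: the synapse releases at most once in the cue region.* Fix a train and a time $t$ in the cue region. We claim that some slow variable satisfies

$$V_t\ge v^E\Theta.\tag{6}$$

Let $t'$ be the last time in $[t_0,t]$ at which a slow variable exceeds its threshold, and consider that variable. If there is no such time, put $t'=t_0$ and consider any slow variable. We take $t^*$ so large that $t>t_0$. If $t'=t$, then (6) is clear. Otherwise let $J\ge0$ be the largest integer with $JE<t-t'$, and put $q=v^E$.

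Every good window strictly between $t'$ and $t$ contains a release. Indeed, no slow variable blocks release there. If no release precedes the sure time in the latest $\ell$ steps of the window, then the fast variables have had $D$ steps to recover, and the sure time causes a release.

By (B), for $1\le j\le J$ the $j$th most recent release therefore lies at most $jE$ steps before $t$. Since $t-t'\le(J+1)E$, we get

$$V_t\ \ge\ q^{J+1}V_{t'}+\sum_{j=1}^Jq^j\ =\ q^{J+1}V_{t'}+\frac{q(1-q^J)}{1-q}.$$

By (5) and $E\le D+\Lambda$ we have $\Theta<1/(1-v^{D+\Lambda+1})\le1/(1-q)$. If $V_{t'}>\Theta$, it follows that

$$V_t\ge q^{J+1}\Theta+q(1-q^J)\Theta=q\Theta.$$

In the remaining case $t'=t_0$, so $J\to\infty$ as $t^*\to\infty$. The sum then tends to $q/(1-q)>q\Theta$. This proves (6) for sufficiently large $t^*$.

Suppose that the synapse releases at $t$. By (5), the variable in (6) satisfies

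$$V_{t+1+n}\ge v^n(1+v^{E+1}\Theta)\ge v^{n+E}(1+v\Theta)>\Theta$$

for all $0\le n\le\Lambda-2\ell$. Since $\Lambda-2\ell\ge kT$, there is no further release in the cue region.

*Step 6: the single release reads a single bit.* All trains enter the cue region in the same synaptic state. Let $\rho$ be the first time in the region at which all depression variables, decaying freely from this state, are at or below their thresholds. It does not depend on $\xi$. If there is no such time, no train causes a release in the region.

Otherwise the only release in the region occurs at its first primed spike from $\rho$ on, if there is one. By (B), such a release lies in $[\rho,\rho+\ell)$. This interval meets at most one zone, say $Z_i$, because the zones are more than $3T/5$ apart. By (A), the primed spikes in it do not depend on any bit other than $\xi_i$.

The gap contains no releases. Hence the depression variables at the probe depend only on $\xi_i$. By (A), whether the probe is primed does not depend on $\xi$ at all. This proves the assertion about the response.

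The excluded events have total probability $O(T)\big(2^{-K}+e^{-\vartheta pT/8}\big)$, and $K=\Omega(\sqrt T)$. ■

**Proof of Theorem 2.1(b).** Consider a neuron with fewer than $T^{-2}\exp(\kappa\min\{pT,\sqrt T\})$ synapses. Choose $t^*$ large enough for all of them. By Theorem 5.1, with probability $1-O(1/T)\ge3/4$, every synapse responds to the probe as a function of at most one bit.

In that event $u_{t^*}$ is an affine function of $\xi$, whatever the weights. The output is then a linear threshold function of $\xi$, so it differs from $g$ on at least one of the $2^k$ arguments. For a random mask and uniformly random $\xi$, the error probability is thus at least $\frac34 2^{-k}>2^{-k-1}$. The same holds for some fixed spike train. ■

**Remark 5.2** The bound persists if the neuron sums releases over the lags $0,\ldots,G$ with arbitrary coefficients, since the gap contains none. This covers transmission delays and postsynaptic potentials of total duration at most $G$.

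If $g$ is the parity of $k$ bits, one may even let $u_t$ be any polynomial of degree less than $k$ in these releases. In the event used above, $u_{t^*}$ then has degree less than $k$ in $\xi$, and no threshold of such a polynomial equals parity [Minsky and Papert, 1969].

**Remark 5.3** Deterministic synapses can solve the task if $2^{O(T)}$ of them are available. Take $c=1/2$ and $\Theta_V=1/(1-v)$, so that depression never blocks a release. With $M=(b+k)T$, the thresholds $\Theta_C=1+j2^{-M}$, $0\le j<2^M$, sort the input by its last $M$ bits. Every function of these bits is a weighted sum of the responses.

## 6 Conclusions

For a single neuron in the Maass–Zador model, synaptic failures can reduce the number of synapses needed for a temporal computation from $\exp(\Omega(\sqrt T))$ to a polynomial in $T$. Two features of the model are needed together: release must be random, and depression must record the releases that actually occurred. Among sharp synapses the advantage sets in at resting release probability $T^{-1+o(1)}$, which corresponds to roughly one release per memory span under maximal drive.

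These are asymptotic, worst-case results. The polynomials in Theorem 3.1 are far too large for a literal biological reading, and the hard inputs contain a long period of dense activity. We have not proved the lower bound for finite depression gains or for circuits with hidden neurons. It also remains open where between $\exp(\Omega(\sqrt T))$ and $2^{O(T)}$ the true cost of determinism lies.

### References

- [Allen and Stevens, 1994] Allen, C. and Stevens, C. F. (1994). An evaluation of causes for unreliability of synaptic transmission. *PNAS*, 91:10380–10383.
- [Borwein et al., 1999] Borwein, P., Erdélyi, T., and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79:22–46.
- [De et al., 2017] De, A., O'Donnell, R., and Servedio, R. A. (2017). Optimal mean-based algorithms for trace reconstruction. *Proc. 49th ACM STOC*.
- [Deger et al., 2010] Deger, M., Helias, M., Cardanobile, S., Atay, F. M., and Rotter, S. (2010). Nonequilibrium dynamics of stochastic point processes with refractoriness. *Physical Review E*, 82:021129.
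- [Goldman, 2004] Goldman, M. S. (2004). Enhancement of information transmission efficiency by synaptic failures. *Neural Computation*, 16:1137–1162.
- [Levy and Baxter, 2002] Levy, W. B. and Baxter, R. A. (2002). Energy-efficient neuronal computation via quantal synaptic failures. *J. Neuroscience*, 22:4746–4755.
- [Maass and Sontag, 2000] Maass, W. and Sontag, E. D. (2000). Neural systems as nonlinear filters. *Neural Computation*, 12:1743–1772.
- [Maass and Zador, 1997] Maass, W. and Zador, A. M. (1997). Computing with stochastic dynamic synapses. Extended abstract.
- [Maass and Zador, 1999] Maass, W. and Zador, A. M. (1999). Dynamic stochastic synapses as computational units. *Neural Computation*, 11:903–917.
- [Minsky and Papert, 1969] Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
- [Natschläger et al., 2001] Natschläger, T., Maass, W., and Zador, A. (2001). Efficient temporal processing with biologically realistic dynamic synapses. *Network*, 12:75–87.
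- [Nazarov and Peres, 2017] Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *Proc. 49th ACM STOC*.
- [Neftci et al., 2016] Neftci, E. O., Pedroni, B. U., Joshi, S., Al-Shedivat, M., and Cauwenberghs, G. (2016). Stochastic synapses enable efficient brain-inspired learning machines. *Frontiers in Neuroscience*, 10:241.
- [Ran-Milo et al., 2024] Ran-Milo, Y., Lumbroso, E., Cohen-Karlik, E., Giryes, R., Globerson, A., and Cohen, N. (2024). Provable benefits of complex parameterizations for structured state space models. *NeurIPS 2024*. arXiv:2410.14067.
- [Seung, 2003] Seung, H. S. (2003). Learning in spiking neural networks by reinforcement of stochastic synaptic transmission. *Neuron*, 40:1063–1073.
- [Turán, 1984] Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley, New York.
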